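# A Short Proof of the Lower Bounds for Non-Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the lower bounds of Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth for finding $\epsilon$-stationary points with stochastic gradients: $\epsilon^{-4}$ queries under bounded variance, and $\epsilon^{-3}$ under mean-squared smoothness. The proof covers all randomized algorithms, any number of simultaneous queries, and oracles that report exact function values. It uses a chain of Huber wells whose gates are small balls around independent random unit vectors. This instance needs no random rotation or soft projection, and the only tail bounds in the analysis are those of Markov and Chebyshev.

## 1 Introduction

Stochastic gradient methods are routinely applied to non-convex objectives, where the usual guarantee is an *$\epsilon$-stationary point*: a point $x$ with $\|\nabla F(x)\|\le\epsilon$. In the standard model, the objective $F:\mathbb R^d\to\mathbb R$ satisfies

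$$F(0)-\inf F\le\Delta\quad\text{and}\quad\|\nabla F(x)-\nabla F(x')\|\le L\|x-x'\|\quad\text{for all }x,x'.\tag{1}$$

The algorithm sees a gradient estimator $g$, driven by a random seed $z$, such that

$$\mathbb E_z\,g(x,z)=\nabla F(x)\quad\text{and}\quad\mathbb E_z\|g(x,z)-\nabla F(x)\|^2\le\sigma^2.\tag{2}$$

For $\epsilon\le\sigma$, stochastic gradient descent needs $O(\Delta L\sigma^2\epsilon^{-4})$ queries [4]. Variance reduction [3, 10] lowers this to $O(\Delta\bar L\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2})$ if two points can be queried with the same seed and $g$ is *mean-squared smooth*:

$$\mathbb E_z\|g(x,z)-g(x',z)\|^2\le\bar L^2\|x-x'\|^2\quad\text{for all }x,x'.\tag{3}$$

Arjevani et al. [1] proved that both rates are optimal. Their idea is to make the algorithm discover $T$ directions in sequence, while the oracle releases the next direction with only a small probability $p$. Most of their proof goes into enforcing this order on an arbitrary randomized algorithm. We show that a different hard function removes most of that work.

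### 1.1 Contributions

We reprove the main result of [1], their Theorem 3. Our Theorem 1 says that, for $\epsilon$ in the non-trivial range and any number $K$ of queries per seed:

1. Under (1) and (2), every randomized algorithm needs $\Omega(\Delta L\sigma^2\epsilon^{-4})$ rounds.
2. Under (3) as well, every randomized algorithm needs $\Omega(\Delta\bar L\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2})$ rounds.

The proof consists of four short lemmas and a rescaling. It imports no earlier lower bound or hard instance.

Our dimensions are those stated in [1] without the logarithmic factors, subject to one necessary correction. When the term $\sigma^2\epsilon^{-2}$ dominates the second bound, we use dimension $O(K\sigma^2\epsilon^{-2})$, whereas [1] states a dimension independent of $\sigma$. Appendix A shows that the latter is impossible with exact function values, and that our dimension is optimal in that regime for $K\ge2$.

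### 1.2 Our approach

Split $x$ into blocks $x_1,\dots,x_T$, and hide an independent random unit vector $u_j$ in each block. The hard function is

$$F_u(x)=\sum_{j=1}^T\big[h(x_j-a_{j-1}u_j)-a_{j-1}\big],$$

where $h$ is the Huber function, $a_0=1$, and the *gate* $a_j$ is a bump function of $x_j$ centered at $u_j$. For $j\ge 2$, block $j$ starts in a well centered at the origin. As $x_{j-1}$ approaches $u_{j-1}$, that well slides to $u_j$ and its floor drops by one.

The gates in [1] open on half-spaces, so a long enough query can open them by chance. Preventing this requires a soft projection, a regularizer, and a second verification of the properties of the instance. Our gates open on small balls, so long queries gain nothing. The slope of the Huber function does not decay, so distant points are not stationary either.

As in [1], the oracle erases the next direction with probability $1-p$. We locate that direction using the decrements of the running maximum $\max\{a_j,\dots,a_T\}$. These weights telescope, which bounds the variance, and they are Lipschitz, which gives mean-squared smoothness.

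To handle randomized algorithms, we consider one block at a time. Suppose block $i$ of every returned gradient is overwritten by a default value. The algorithm then sees $u_i$ only through inner products, and it sees too few of them to locate $u_i$. A deterministic induction shows that, as long as none of these modified runs locates its vector, overwriting block $i$ changes nothing before the $i$th unerased response. This replaces the conditional analysis of a random orthogonal matrix in [1, Appendix B.1].

### 1.3 Related work

Chain constructions go back to Nesterov [6]. Carmon et al. [2] introduced the gated non-convex chain, and with it the argument that the gradient terms at an unfinished link cannot cancel. From [1] we take the Bernoulli erasure of the next direction, the idea of selecting that direction continuously, and the final scaling. Both papers treat randomized algorithms by random rotations, following Woodworth and Srebro [8]. The Gram–Schmidt argument in our Lemma 1 is standard in that literature.

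Several recent papers use related devices for other problems. Peng, Tang and Jia [7] prove finite-sum lower bounds with flat gates and one independent hidden direction per block. They retain a soft projection in each block and a quadratic regularizer. For zeroth-order methods, Xia and Yuan [9] use a well of bounded slope whose center moves along hidden directions, and they reduce exact values to linear measurements. Their well is attached to a rotated and softly projected copy of the chain of [2]. These two constructions are the closest to ours, in which the wells alone form the chain.

Li and Pan [5] simplify the rotation argument for weakly convex optimization. Coupling the true oracle with a censored one is also a known technique; see, for example, Zhou [11, Section 4.2]. None of these papers sets out to reprove the theorem of [1], and we know of no earlier complete proof of it that is simpler than the original.

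### 1.4 Organization

Section 2 specifies the oracle model. Section 3 defines hidden chains, proves that they are hard, and constructs one. Section 4 deduces the main theorem, and Section 5 discusses its scope. Appendix A concerns the dimension and is not needed for the lower bounds.

**Notation.** Vector norms are Euclidean and matrix norms are operator norms. For $x\in(\mathbb R^m)^T$, we write $x_j\in\mathbb R^m$ for the $j$th block and $\nabla_j$ for the gradient with respect to that block. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide numerical constants only. Numbered references to [1] follow its arXiv version.

## 2 Setup

We work in the model of [1].

**Function class.** The class $\mathcal F(\Delta,L)$ consists of the differentiable functions $F:\mathbb R^d\to\mathbb R$ that satisfy (1). Each lower bound specifies its dimension $d$.

**Oracle classes.** An oracle fixes a seed distribution and assigns an estimator $g$ to each $F$. It has *bounded variance* if (2) holds, and it is *mean-squared smooth* if both (2) and (3) hold.

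**Optimization protocol.** In round $t=1,2,\dots$, the algorithm submits points $x^{(t,1)},\dots,x^{(t,K)}\in\mathbb R^d$. The oracle draws a fresh seed $z^{(t)}$ and returns $F(x^{(t,k)})$ and $g(x^{(t,k)},z^{(t)})$ for every $k$. The queries may be any measurable functions of the earlier responses and the algorithm's own random seed $r$.

**Complexity measures.** Given an oracle and a distribution over functions, consider the least $t\ge1$ for which some algorithm achieves
$$\mathbb E\|\nabla F(x^{(t,1)})\|\le\epsilon.$$
The expectation is over the function and all seeds. We write $\mathfrak m_\epsilon(K,\Delta,L,\sigma^2)$ for the supremum of this number over bounded variance oracles and distributions on $\mathcal F(\Delta,L)$. We write $\bar{\mathfrak m}_\epsilon(K,\Delta,\bar L,\sigma^2)$ for its supremum over mean-squared smooth oracles and distributions on $\mathcal F(\Delta,\bar L)$.

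## 3 Lower bounds for hidden chains

Throughout this section, $x\in(\mathbb R^m)^T$, the parameter $u=(u_1,\dots,u_T)$ is a list of unit vectors in $\mathbb R^m$, and $z\sim\mathrm{Bernoulli}(p)$ with $p\in(0,1]$.

### 3.1 Hidden chains

We measure progress by the last block that is close to its hidden vector:

$$\operatorname{prog}_u(x):=\max\big\{j:\|x_j-u_j\|<\tfrac12\big\},\qquad\max\emptyset:=0.$$

**Definition 1.** A family of functions $F_u(x)$ and estimators $g_u(x,z)$, jointly measurable in $u$ and $x$, is a *hidden chain* if it has the following properties.

- **(H1)** If $\operatorname{prog}_u(x)<T$, then $\|\nabla F_u(x)\|>\frac14$.
- **(H2)** There is a measurable map $\pi:\mathbb R^m\to\mathbb R^m$, independent of $u$, such that $[g_u(x,z)]_i=\pi(x_i)$ whenever $i>\operatorname{prog}_u(x)+z$.
- **(H3)** For each $i$, the value $F_u(x)$ and the blocks $[g_u(x,z)]_j$ with $j\ne i$ are measurable functions of $x$, $z$, $(u_j)_{j\ne i}$ and the scalar $\langle u_i,x_i\rangle$.

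Property (H3) limits what a response reveals about $u_i$ outside block $i$. Our first lemma shows that this information is of little use.

**Lemma 1.** *Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$, and let $1\le n\le m/4$. Let $q_1,\dots,q_n\in\mathbb R^m$, where each $q_k$ is a measurable function of $\langle\theta,q_1\rangle,\dots,\langle\theta,q_{k-1}\rangle$. Then*
$$\mathbb P\Big(\min_{k\le n}\|q_k-\theta\|<\tfrac12\Big)\le\frac2m.$$

**Proof.** Gram–Schmidt gives orthonormal vectors $e_1,\dots,e_n$ with $q_k\in\operatorname{span}(e_1,\dots,e_k)$. If $q_k$ already lies in the previous span, we use the first standard basis vector outside that span in its place. Put $\xi_k=\langle\theta,e_k\rangle$. By induction, $q_k$ and $e_k$ are functions of $\xi_1,\dots,\xi_{k-1}$.

Given $\xi_1,\dots,\xi_k$, the residual $\theta-\sum_{j\le k}\xi_je_j$ is uniform on the sphere of radius $(1-\sum_{j\le k}\xi_j^2)^{1/2}$ in $\{e_1,\dots,e_k\}^\perp$. This holds for $k=0$. It passes from $k$ to $k+1$ because the conditioning fixes $e_{k+1}$, and a uniform point on a sphere, given one coordinate, is uniform on the corresponding slice.

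The conditional law of $\xi_{k+1}$ therefore does not depend on the rule for choosing queries. Hence $(\xi_1,\dots,\xi_n)$ is distributed as the first $n$ coordinates of $\theta$. So $B=\sum_{k\le n}\xi_k^2$ has the $\mathrm{Beta}(\frac n2,\frac{m-n}2)$ law, and

$$\mathbb EB=\frac nm\le\frac14,\qquad\operatorname{Var}B=\frac{2n(m-n)}{m^2(m+2)}\le\frac1{2m}.$$

Every $q_k$ lies in the span of $e_1,\dots,e_n$, so $\|q_k-\theta\|^2\ge1-B$. The event in the lemma thus forces $B>\frac34$, which has probability at most $2/m$ by Chebyshev's inequality. ∎

We now show that every algorithm needs order $T/p$ rounds to traverse a hidden chain.

**Lemma 2.** *Let $(F_u,g_u)$ be a hidden chain with $m=\lceil8KT/p\rceil$, and draw $u_1,\dots,u_T$ independently and uniformly from the unit sphere. Then every algorithm satisfies*
$$\mathbb E\|\nabla F_u(x^{(t,k)})\|>\tfrac18\qquad\text{for all }k\le K\text{ and }t\le N:=\lceil T/(4p)\rceil.$$

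**Proof.** For each $i\le T$, define *run $i$* to be an execution of the algorithm with the same $u$, $r$ and seeds $z^{(t)}$ as the true run, but with one change. In the response to each query $x$, block $i$ of the gradient estimate is overwritten by $\pi(x_i)$.

Condition on $r$, the seeds and $(u_j)_{j\ne i}$. By (H3), the response to $x$ in run $i$ is then a function of $x$ and $\langle u_i,x_i\rangle$. Since $4KN\le m$, Lemma 1 applies with $\theta=u_i$ to the $i$th blocks of the first $KN$ queries of run $i$. By a union bound, the following event has probability at least $1-2T/m\ge\frac34$:

$$\mathcal E:\quad\text{for every }i,\text{ all queries }x\text{ in the first }N\text{ rounds of run }i\text{ satisfy }\|x_i-u_i\|\ge\tfrac12.$$

Let $S_t=z^{(1)}+\dots+z^{(t)}$. We claim that on $\mathcal E$, for $0\le t\le N$,

$$\text{the true run agrees with run }i\text{ through round }t,\text{ for every }i>S_t.$$

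This is vacuous for $t=0$. Suppose it holds for $t-1$. Then the true run makes the same round-$t$ queries as run $i$ for every $i>S_{t-1}$, so $\mathcal E$ gives

$$\operatorname{prog}_u(x^{(t,k)})\le S_{t-1}\quad\text{for all }k.\tag{4}$$

If $i>S_t=S_{t-1}+z^{(t)}$, then (H2) shows that block $i$ of each true round-$t$ estimate already equals $\pi(x_i^{(t,k)})$. Overwriting it has no effect, which proves the claim for $t$.

Thus (4) holds on $\mathcal E$ for all $t\le N$. Markov's inequality gives $\mathbb P(S_{N-1}\ge T)\le p(N-1)/T\le\frac14$. With probability at least $\frac12$, therefore, all queries in the first $N$ rounds have progress below $T$. Property (H1) completes the proof. ∎

### 3.2 The hard function

The construction uses two radial functions on $\mathbb R^m$. The first is the Huber function

$$h(y)=\begin{cases}\frac12\|y\|^2,&\|y\|\le1,\\ \|y\|-\frac12,&\|y\|>1,\end{cases}\qquad\nabla h(y)=\frac{y}{\max\{1,\|y\|\}}.$$

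Its gradient is the projection onto the unit ball, so $\nabla h$ is $1$-Lipschitz and has norm at most $1$.

The second is a bump $\phi(y)=\psi(\|y\|^2)$. Here $\psi:\mathbb R\to[0,1]$ is a fixed smooth non-increasing function that equals $1$ on $(-\infty,\frac1{16}]$ and $0$ on $[\frac14,\infty)$. Thus $\phi(y)=1$ for $\|y\|\le\frac14$, and $\phi$ vanishes along with its derivatives for $\|y\|\ge\frac12$. The derivatives $\nabla\phi=2\psi'y$ and $\nabla^2\phi=2\psi'I+4\psi''yy^\top$ have norm at most the numerical constant

$$\kappa:=2\sup|\psi'|+\sup|\psi''|.$$

We set $\ell:=(\kappa+2)^2$.

Let $a_0:=1$. For $1\le j\le T$, let $a_j:=\phi(x_j-u_j)$ and $y_j:=x_j-a_{j-1}u_j$. Define

$$F_u(x):=\sum_{j=1}^T\big[h(y_j)-a_{j-1}\big].\tag{5}$$

The chain rule gives

$$\nabla_jF_u(x)=\nabla h(y_j)-\beta_j\nabla\phi(x_j-u_j),\tag{6}$$

where $\beta_j:=1+\langle u_{j+1},\nabla h(y_{j+1})\rangle$ for $j<T$ and $\beta_T:=0$. Note that $0\le\beta_j\le2$. The terms $-a_{j-1}$ in (5) are there to make $\beta_j$ non-negative.

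**Lemma 3.** *For every $u$, the function $F_u$ satisfies:*

1. *Its unique global minimizer is $u$, and $F_u(0)-\inf F_u\le T$.*
2. *Its gradient is $\ell$-Lipschitz.*
3. *Property (H1) holds.*

**Proof.** For part 1, we have $F_u\ge-T$. Equality requires $a_{j-1}=1$ and $y_j=0$ for all $j$, which happens exactly when $x=u$. Also $F_u(0)=-\frac12$.

For part 2, each gate depends only on its own block, so $x\mapsto(a_j)_j$ is $\kappa$-Lipschitz. Hence the vectors $(y_j)_j$, $(\nabla h(y_j))_j$ and $(\beta_j)_j$ are $(1+\kappa)$-Lipschitz in $x$. When $x$ moves to $x'$, the last term of (6) changes by at most $\kappa|\beta_j-\beta_j'|+2\kappa\|x_j-x_j'\|$. So $\nabla F_u$ has Lipschitz constant at most
$$(1+\kappa)+\kappa(1+\kappa)+2\kappa\le\ell.$$

For part 3, $\operatorname{prog}_u(x)<T$ implies $a_T=0$. Let $j\ge1$ be the first index with $a_j<1$. Then $a_{j-1}=1$, so $y_j=x_j-u_j$, and $a_j<1$ gives $\|y_j\|>\frac14$. Both $\nabla h(y_j)$ and $-\beta_j\nabla\phi(y_j)$ are non-negative multiples of $y_j$. By (6),
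$$\|\nabla_jF_u(x)\|\ge\|\nabla h(y_j)\|>\tfrac14.\qquad∎$$

### 3.3 The gradient estimator

In the blocks beyond $\operatorname{prog}_u(x)$, the gradient reveals $u_j$ only through the displacement $a_{j-1}u_j$ of the well. Our estimator undoes this displacement when $z=0$. Let $b_j:=\max\{a_j,\dots,a_T\}$ for $0\le j\le T$. For $1\le j\le T$, put

$$w_j:=b_{j-1}-b_j,\qquad v_j(x):=\nabla h(x_j-w_ju_j)-\nabla h(x_j),$$

and define

$$g_u(x,z):=\nabla F_u(x)+\Big(\frac zp-1\Big)v(x).\tag{7}$$

**Lemma 4.** *The family given by (5) and (7) is a hidden chain. The estimator $g_u$ is unbiased, and for all $x,x'$,*

$$\mathbb E\|g_u(x,z)-\nabla F_u(x)\|^2\le\frac1p-1,\qquad\mathbb E\|g_u(x,z)-g_u(x',z)\|^2\le\frac{\ell^2}p\|x-x'\|^2.$$

**Proof.** Property (H1) is part of Lemma 3.

*Property (H2).* Take $\pi=\nabla h$, and let $i>\operatorname{prog}_u(x)+z$. Then $a_i=\dots=a_T=0$ and $\nabla\phi(x_i-u_i)=0$. Hence $w_i=a_{i-1}$ and $\nabla_iF_u(x)=\nabla h(x_i)+v_i(x)$, so

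$$[g_u(x,z)]_i=\nabla h(x_i)+\frac zp\,v_i(x).$$

The last term vanishes if $z=0$. If $z=1$, then $i-1>\operatorname{prog}_u(x)$, so $w_i=a_{i-1}=0$ and it vanishes again.

*Property (H3).* The value $F_u(x)$ and the blocks $j\ne i$ of (7) involve $u_i$ only through $a_i$, $h(y_i)$ and, if $i>1$, $\beta_{i-1}$. These are determined by $\|x_i-u_i\|^2$, $\|x_i-a_{i-1}u_i\|^2$ and $\langle u_i,x_i-a_{i-1}u_i\rangle$. Since $\|u_i\|=1$, all three depend on $u_i$ only through $\langle u_i,x_i\rangle$.

*Mean and variance.* The factor $z/p-1$ has mean $0$ and variance $1/p-1$. The weights $w_j$ are non-negative and telescope, so
$$\|v(x)\|\le\sum_j\|v_j(x)\|\le\sum_jw_j=b_0-b_T\le1.$$

*Mean-squared smoothness.* We first check that $a\mapsto w$ is $2$-Lipschitz. Consider the closed convex cone on which $a_0,\dots,a_T$ are sorted in a given order. There $b_j=a_{i(j)}$ for fixed indices $i(0)\le\dots\le i(T)$, so $w_j=a_{i(j-1)}-a_{i(j)}$. Among the differences that are not identically zero, each coordinate of $a$ appears at most once with each sign. This linear map therefore has norm at most $2$. Every line segment splits into finitely many pieces that each lie in one such cone, so the bound holds globally.

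It follows that $x\mapsto w$ is $2\kappa$-Lipschitz, and that $v$ has Lipschitz constant at most $2+2\kappa\le\ell$. Hence

$$\mathbb E\|g_u(x,z)-g_u(x',z)\|^2=\|\nabla F_u(x)-\nabla F_u(x')\|^2+\Big(\frac1p-1\Big)\|v(x)-v(x')\|^2\le\frac{\ell^2}p\|x-x'\|^2.\qquad∎$$

## 4 Lower bounds for randomized algorithms

It remains to scale the construction.

**Theorem 1** (cf. [1, Theorem 3]). *There are numerical constants $c,c'>0$ such that the following hold for all $K\ge1$ and $\Delta,L,\bar L,\sigma,\epsilon>0$. If $\epsilon\le c'\sqrt{\Delta L}$, then*

$$\mathfrak m_\epsilon(K,\Delta,L,\sigma^2)\ge c\,\frac{\Delta L\sigma^2}{\epsilon^4}.\tag{8}$$

*If $\epsilon\le c'\sqrt{\Delta\bar L}$, then*

$$\bar{\mathfrak m}_\epsilon(K,\Delta,\bar L,\sigma^2)\ge c\Big(\frac{\Delta\bar L\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Big).\tag{9}$$

*Dimension $O(\lceil K\Delta^2L^2\sigma^2\epsilon^{-6}\rceil)$ suffices for (8), and dimension $O(K\Delta^2\bar L^2\epsilon^{-4}+K\sigma^2\epsilon^{-2})$ suffices for (9).*

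The last dimension is $O(K\Delta^2\bar L^2\epsilon^{-4})$ whenever the first term of (9) is the larger one. In the opposite regime, Appendix A shows that the additional term cannot be dropped.

**Proof.** Take $c'=(128\ell)^{-1/2}$ and $c=2^{-15}/\ell$. For a smoothness level $L_0>0$ to be chosen below, set

$$s=\frac{\sigma}{8\epsilon},\qquad p=\frac1{1+s^2},\qquad\lambda=\frac{8\epsilon\ell}{L_0},\qquad\tau=\frac{\Delta L_0}{64\ell\epsilon^2}.$$

Given a hidden chain of length $T$ with $m=\lceil8KT/p\rceil$, define

$$F_u^\star(x)=8\epsilon\lambda\,F_u(x/\lambda),\qquad g_u^\star(x,z)=8\epsilon\,g_u(x/\lambda,z).$$

In each family we use, $F_u^\star$ has the unique minimizer $\lambda u$ and so determines $u$. A single oracle can therefore assign $g_u^\star$ to $F_u^\star$ for all $u$, and exact gradients to all other functions.

An algorithm for the scaled family yields one for the original family, and $\nabla F_u^\star(x)=8\epsilon\nabla F_u(x/\lambda)$. By Lemma 2, the expected gradient norm exceeds $\epsilon$ in each of the first $\lceil T/(4p)\rceil$ rounds. The dimension is $Tm\le9KT^2/p$.

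If $\tau\ge1$, we use the chain (5), (7) with $T=\lfloor\tau\rfloor\ge\tau/2$. By Lemmas 3 and 4, the scaled instance has:

- initial gap at most $8\epsilon\lambda T\le\Delta$;
- an $L_0$-Lipschitz gradient;
- variance at most $64\epsilon^2s^2=\sigma^2$;
- mean-squared smoothness constant at most $L_0/\sqrt p$.

This instance requires

$$\text{at least }\ \frac{\tau}{8p}\ \text{ rounds, in dimension at most }\ \frac{9K\tau^2}{p}.\tag{10}$$

*Bounded variance setting.* Let $D=\Delta L/(64\ell\epsilon^2)\ge2$ and choose $L_0=(1-p)L$. Then $\tau=(1-p)D$ and $\tau/p=Ds^2$.

If $\tau\ge1$, then (10) gives $\mathfrak m_\epsilon\ge Ds^2/8$ in dimension at most $9KD^2s^2$. This is (8). If $\tau<1$, then $p>\frac12$ and $Ds^2<2$. In that case (8) follows from the trivial bound $\mathfrak m_\epsilon\ge1$, which holds in dimension one.

*Mean-squared smooth setting.* Let $D=\Delta\bar L/(64\ell\epsilon^2)\ge2$. Since $s\le1/\sqrt p$, we have $Ds+s^2\le(D\sqrt p+1)/p$. So (9) follows once we prove

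$$\bar{\mathfrak m}_\epsilon\ge\frac{D\sqrt p+1}{16p}.\tag{11}$$

If $D\sqrt p\ge1$, choose $L_0=\sqrt p\,\bar L$, so that $\tau=D\sqrt p$ and the instance satisfies (3). Then (10) gives (11) in dimension at most $9KD^2$.

If $D\sqrt p<1$, we use a single quadratic link:

$$T=1,\qquad F_u(x)=\tfrac12\|x-u\|^2,\qquad g_u(x,z)=x-\frac zp\,u.$$

This is a hidden chain. Property (H1) holds because $\|\nabla F_u(x)\|=\|x-u\|$. Property (H2) holds with $\pi(x)=x$, since its hypothesis forces $z=0$. Property (H3) follows by expanding the square.

The estimator is unbiased, has variance $1/p-1$, and is $1$-Lipschitz in $x$. After scaling with $L_0=\bar L$, the gap is $\Delta/(2D)\le\Delta$, the variance is $\sigma^2$, and both smoothness constants are $\bar L/\ell\le\bar L$. Lemma 2 gives $\bar{\mathfrak m}_\epsilon\ge1/(4p)$, which implies (11). The dimension is at most $9K/p\le9K(D^2+s^2)$. ∎

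## 5 Discussion

The probabilistic part of the proof uses only (H1)–(H3), so Lemma 2 applies to any other construction with these properties. We close with two limits of the present argument.

**More structured oracles.** Beyond their main theorem, Arjevani et al. [1, Section 5] treat estimators of the form $\nabla_xf(x,z)$ and oracles whose seed is chosen by the algorithm. We have not reproved those extensions. In particular, the field $v$ in (7) need not be a gradient.

**Smaller dimension.** Lemma 2 grants the algorithm one inner product with every hidden vector at every query. In the true run, with probability at least $\frac34$, most of these inner products are never revealed. Counting them more carefully may reduce the dimension, at the cost of a longer proof.

## Appendix A: The dimension must grow with the variance

Theorem 3 of [1] states dimension $\widetilde O(K\Delta^2\bar L^2\epsilon^{-4})$ for (9), for every $\sigma$. Its $\sigma^2\epsilon^{-2}$ term comes from testing between two quadratics [1, Appendix A.1]. That argument is valid when only sampled functions are observed, but one exact function value distinguishes the two quadratics. The following upper bound shows that no other construction can give the stated dimension for all $\sigma$.

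**Proposition 1.** *Let $K\ge2$ and $M=\lceil16\Delta\bar L/\epsilon^2\rceil$. In dimension $d$, for every $\sigma$,*
$$\bar{\mathfrak m}_\epsilon(K,\Delta,\bar L,\sigma^2)\le\Big\lceil\frac{d+1}K\Big\rceil+M^2+1.$$

Consequently, when $K\ge2$ and $\sigma$ exceeds a sufficiently large constant multiple of $\Delta\bar L/\epsilon$, the bound (9) requires $d=\Omega(K\sigma^2\epsilon^{-2})$. This matches Theorem 1.

**Proof.** We run SPIDER [3] from a finite-difference estimate of the initial gradient. In $\lceil(d+1)/K\rceil$ rounds, evaluate $F$ at $X_0=0$ and at a step of length $\epsilon/(4\bar L\sqrt d)$ along each coordinate axis. Forward differences give a vector $G_0$ with $\|G_0-\nabla F(0)\|\le\epsilon/8$.

Let $\eta=\epsilon/(8\bar L)$. For $0\le t<M$, set $X_{t+1}=X_t-\eta G_t/\|G_t\|$, with no move if $G_t=0$. Obtain $G_{t+1}$ by adding to $G_t$ the average of $g(X_{t+1},z)-g(X_t,z)$ over $M$ fresh rounds.

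The errors $E_t=G_t-\nabla F(X_t)$ form a martingale. By (3), each increment has mean square at most $\bar L^2\eta^2/M=\epsilon^2/(64M)$. Hence $\mathbb E\|E_t\|\le\sqrt2\,\epsilon/8$ for $t\le M$. Smoothness gives

$$F(X_{t+1})\le F(X_t)-\eta\|\nabla F(X_t)\|+2\eta\|E_t\|+\tfrac12\bar L\eta^2.$$

Summing over $t$ and taking expectations,

$$\frac1M\sum_{t<M}\mathbb E\|\nabla F(X_t)\|\le\frac{\Delta}{\eta M}+\frac{\sqrt2\,\epsilon}4+\frac{\epsilon}{16}<\epsilon.$$

In the final round, the algorithm queries a uniformly random point among $X_0,\dots,X_{M-1}$. ∎
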